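# Label Privacy Is Computationally Cheaper than Sample Privacy in Sparse Reward Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models for language model alignment are fitted to sensitive preference data. Ding, Lei, Zhang, Liu and Wang recently estimated an $s$-sparse reward in dimension $d$ from $n$ comparisons under two kinds of differential privacy (DP). Their pure Label-DP estimator pays $\widetilde O(s/(n\varepsilon^2))$ in squared error. Their Sample-DP estimator pays $\widetilde O(s^2/(n\varepsilon)^2)$ but needs $\delta>0$. We determine how far efficient algorithms can improve these results under pure privacy.

For light-tailed features, we give a polynomial-time $\varepsilon$-Label-DP estimator with error $\widetilde O(s/n+s^2/(n\varepsilon)^2)$, which is minimax optimal up to one logarithm. Pure Sample-DP attains the same rate given unlimited time. Under the standard planted clique conjecture, however, its privacy cost in polynomial time is $\widetilde\Theta(s^3/(n\varepsilon)^2)$ once $n\varepsilon\ge s^4$. This tight bound allows a vanishing deviation from the Bradley–Terry–Luce model. Within the exact model we prove a gap of nearly $\sqrt s$.

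## 1 Introduction

Reinforcement learning from human feedback (RLHF) trains a reward model on comparisons between pairs of responses, and then tunes a language model against that reward. The comparisons can reveal both what users asked and what annotators believe. Sample-DP protects a whole comparison. Label-DP treats the prompt and responses as public and protects only the preference.

Reward features are high-dimensional, so errors polynomial in $d$ are of little use. Ding et al. [1] avoid them by assuming a sparse reward and running iterative hard thresholding. They combine it with private peeling for Sample-DP and with randomized response for Label-DP.

**Table 1.** Privacy terms in the squared $\ell_2$ error, without logarithms in $n$ and $d$. Every rate also contains $s/n$. Our rows refer to Assumption 3.1 with $\tau\asymp\sqrt{\log n}$. The marked bounds assume the planted clique conjecture and the parameter ranges of Theorem 4.5. The bound ‡ holds in the exact preference model, for every $c>0$.

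| | Privacy | Time | Upper bound | Lower bound |
|---|---|---|---|---|
| [1] | $\varepsilon$-Label | polynomial | $s/(n\varepsilon^2)$ | $s/(n\varepsilon)^2$ |
| [1] | $(\varepsilon,\delta)$-Sample | polynomial | $s^2\log(1/\delta)/(n\varepsilon)^2$ | $s^2/(n\varepsilon)^2$ |
| **Here** | $\varepsilon$-Label | polynomial | $s^2/(n\varepsilon)^2$ | $s^2/(n\varepsilon)^2$ |
| **Here** | $\varepsilon$-Sample | unlimited | $s^2/(n\varepsilon)^2$ | $s^2/(n\varepsilon)^2$ |
| **Here** | $\varepsilon$-Sample | polynomial | $s^3/(n\varepsilon)^2$ | $s^3/(n\varepsilon)^2$ †, $\;s^2/(n^{3/2+c}\varepsilon)$ ‡ |

Each of their estimators has a drawback. Randomized response is purely private but inaccurate for small $\varepsilon$, and [1] leaves its improvement open. Peeling is accurate, but removing $\delta$ through basic composition multiplies its privacy term by $s$. Searching over all supports avoids both drawbacks and takes exponential time.

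> *Can sparse reward estimation be purely private, statistically optimal and computationally efficient at once?*

The answer depends on whether the features are private.

- **An efficient, nearly optimal Label-DP estimator.** We run the exponential mechanism on an $O(s\log d)$-dimensional quotient of the parameter space, with a convex loss that is insensitive to each label. This resolves the question of [1] for sub-Gaussian features, up to one logarithm and in polynomial time (Theorems 4.1 and 4.3).
- **A tight computational lower bound for Sample-DP.** Assuming that planted clique is hard, no efficient pure Sample-DP estimator avoids the extra factor $s$. This holds even at constant success probability (Theorem 4.5).
- **A purely computational separation.** With unlimited time the two notions have the same rate, up to a logarithm (Theorem 4.4). Public features therefore change what can be computed efficiently, while leaving the minimax rate essentially unchanged.

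## 2 Related Work

**Private reward learning and label privacy.** Chowdhury et al. [2] studied dense label-private reward estimation, and Yao et al. [3] studied the non-private sparse problem. In learning theory, label privacy is known to reduce sample complexity [4]. We know of no earlier estimation problem in which it has been shown to reduce computation while leaving the minimax rate unchanged.

**Private sparse estimation.** Noisy hard thresholding under approximate DP was developed by Cai et al. [5]. Under pure DP, Asi et al. [6] obtain near-optimal sparse linear regression with an inefficient algorithm. A recent preprint [7] achieves, in polynomial time, a privacy cost linear in $s$ in the sample complexity of isotropic Gaussian mean estimation. Theorem 4.5(i) rules out an analogous Sample-DP guarantee for the class studied here.

Our algorithm uses the exponential mechanism for convex losses [8, 9] and iterative localization [10]. Its loss is a Lipschitz extension in the spirit of [11]. Projecting a private learning problem and lifting the solution back is an idea of Kasiviswanathan and Jin [12], and compressed sensing is also used in [13]. The method of [12] projects the features, which distorts the loss. We keep the features and minimize the loss over each fiber of the projection.

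**Computational lower bounds.** Georgiev and Hopkins [14] used a secret-leakage variant of planted clique to prove hardness for private sparse mean estimators that succeed with very high probability. We use the standard conjecture and success probability $0.9$. Our reduction borrows Gaussianization and cloning from [15, 16]. From Brennan and Bresler [17] it borrows the use of a centered incidence matrix to cancel a mean shift with a rare subpopulation. We combine these with a packing argument [18].

## 3 Preliminaries

A record is a pair $(x,y)$, where $x\in[-1,1]^d$ is the difference of the two responses' features and $y\in\{\pm1\}$ is the preference. The Bradley–Terry–Luce (BTL) model states that $\mathbb P(y\mid x)=\sigma(y\langle x,\theta^*\rangle)$, where $\sigma(u)=1/(1+e^{-u})$. With $\psi(u)=\log(2\cosh(u/2))$, the loss and population risk are
$$\ell(\theta;x,y)=\psi(\langle x,\theta\rangle)-\tfrac12y\langle x,\theta\rangle,\qquad L(\theta)=\mathbb E\,\ell(\theta;x,y).$$
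The loss is $1$-Lipschitz in $\langle x,\theta\rangle$, and
$$\nabla L(\theta)=\tfrac12\,\mathbb E\big[x\big(\tanh(\langle x,\theta\rangle/2)-y\big)\big].\tag{1}$$

Throughout, $0<\varepsilon\le1$, $d\ge\max\{n,s^2\}$, and $d$ exceeds a universal constant. We write
$$H=s\log d.$$

**Assumption 3.1.** For $\nu,\gamma>0$ and $\tau\ge1$, the class $\mathcal P(\nu,\gamma,\tau)$ consists of the distributions with the following properties.

(a) $\|x\|_\infty\le1$ and $\mathbb E\,xx^\top\preceq\gamma I$.

(b) Some $\theta^*$ with $\|\theta^*\|_0\le s$ and $\|\theta^*\|_2\le1$ satisfies $\nabla L(\theta^*)=0$ and $L(\theta)-L(\theta^*)\ge\nu\|\theta-\theta^*\|_2^2$ whenever $\|\theta\|_2\le1$.

(c) $\mathbb E(|\langle x,v\rangle|-\tau)_+\le\tau H/(n\varepsilon)$ for every $2s$-sparse unit vector $v$.

The analysis in [1] also rests on curvature as in (b). We assume it explicitly because coordinatewise bounds permit logits of size $\sqrt s$, where the loss is almost flat. Condition (c) always holds with $\tau=\sqrt{2s}$. A BTL model with bounded, well-conditioned, sub-Gaussian features satisfies the assumption with $\tau=O(\sqrt{\log(e+n\varepsilon/H)})$ (Lemma A.4).

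An estimator *has error $e$* on a class if, given $n$ i.i.d. records from any member, $\|\hat\theta-\theta^*\|_2^2\le e$ with probability at least $0.9$. Implicit constants may depend on $\nu$ and $\gamma$.

**Definition 3.2.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$ for all events $E$ and adjacent datasets $D,D'$. Adjacent datasets differ in one record for *Sample-DP* and in one label for *Label-DP*. We write $\varepsilon$-DP when $\delta=0$.

**Conjecture 3.3 (Planted clique; see [15, 16]).** Fix $c>0$, and let $N\to\infty$ with $\kappa\le N^{1/2-c}$. No randomized polynomial-time test distinguishes $G(N,1/2)$ from the same graph with a clique planted on a uniformly random $\kappa$-set, with the two error probabilities summing to at most $1/2$.

All parameter sequences are taken to be efficiently computable.

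## 4 Purely Private Sparse RLHF

### 4.1 Label-DP

Our estimator halves its distance to $\theta^*$ in each stage. A stage starts from an $s$-sparse $\theta^j$ with $\|\theta^j-\theta^*\|_2\le r$ and uses a fresh batch $D_j$. The target then lies in the convex set
$$\mathcal K=\{\theta:\ \|\theta\|_2\le1,\ \|\theta-\theta^j\|_1\le\sqrt{2s}\,r\}.$$

**Step 1: A label-insensitive convex loss.** Put $\Delta=\tau r$ and $u_i=\langle x_i,\theta-\theta^j\rangle$, and define
$$f(\theta)=\sum_{i\in D_j}\Big[\ell(\theta;x_i,y_i)-\ell(\theta^j;x_i,y_i)+(y_iu_i-\Delta)_+\Big].\tag{2}$$
The $i$th summand equals
$$\psi(\langle x_i,\theta\rangle)-\psi(\langle x_i,\theta^j\rangle)+\tfrac12|u_i-\Delta y_i|-\tfrac12\Delta.\tag{3}$$
It is convex in $\theta$, and flipping $y_i$ changes it by at most $\Delta$. Replacing $x_i$ can change it by order $\sqrt s\,r$, so this step relies on the features being public.

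**Step 2: Sampling in a quotient.** The exponential mechanism on $\mathcal K$ would pay for all $d$ dimensions. We instead take a random projection $\Phi$ to $m=O(H)$ dimensions and use the potential
$$F(z)=\min_{\theta\in\mathcal K}\Big\{\frac{\varepsilon f(\theta)}{8\Delta}+d^3\|\Phi\theta-z\|_2\Big\},\qquad z\in[-1,1]^m.\tag{4}$$
This function is convex, so $e^{-F}$ can be sampled efficiently.

**Step 3: Lifting and thresholding.** The minimizer in (4) depends on the labels and cannot be released. But every fiber of $\Phi$ in $\mathcal K$ has small diameter, so any approximate preimage of $z$ serves equally well.

> **Algorithm 1: Localized Quotient Sampling**
>
> **Input:** dataset $D$ and parameters $s,\varepsilon,\tau$.
>
> 1. Set $\alpha=C_0\big(\sqrt{H/n}+\tau H/(n\varepsilon)\big)$. If $\alpha\ge1$, output $0$.
> 2. Set $J=\lceil\log_2(1/\alpha)\rceil$, $m=\lceil C_1H\rceil$ and $\theta^0=0$. Draw $\Phi\in\mathbb R^{m\times d}$ with orthonormal rows and uniformly random kernel.
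> 3. Take disjoint batches $D_0,\dots,D_{J-1}$ of sizes $n_j=\lfloor2^{j-1}\alpha n\rfloor$.
> 4. For $j=0,\dots,J-1$, with $r=2^{-j}$:
>    - Draw $z$ from the density proportional to $e^{-F}$, up to a pointwise factor $e^{\pm\varepsilon/4}$.
>    - Find $\theta'\in\mathcal K$ minimizing $\|\Phi\theta'-z\|_2$ to within $d^{-3/2}$.
>    - Let $\theta^{j+1}$ keep the $s$ coordinates of $\theta'$ of largest magnitude.
>
> **Output:** $\theta^J$.

Here $C_1$ is a large universal constant, and $C_0$ is large in terms of $C_1,\nu,\gamma$.

**Theorem 4.1.** Algorithm 1 is $\varepsilon$-Label-DP and runs in time polynomial in $n$ and $d$. On $\mathcal P(\nu,\gamma,\tau)$ it has error
$$O\Big(\frac Hn+\frac{\tau^2H^2}{n^2\varepsilon^2}\Big).\tag{5}$$

**Remark 4.2.** For sub-Gaussian features, $\tau^2=O(\log(e+n\varepsilon/H))$. The theorem also improves on randomized response without any tail assumption. Since $(|w|-\tau)_+\le w^2/(4\tau)$, condition (a) implies (c) with $\tau^2=\max\{1,\gamma n\varepsilon/H\}$. This gives error $O(H/(n\varepsilon))$ in place of $\widetilde O(s/(n\varepsilon^2))$.

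A standard packing argument shows that (5) is optimal up to the factor $\tau^2$.

**Theorem 4.3.** In the BTL model with $x$ uniform on $\{\pm1\}^d$, every $\varepsilon$-Label-DP estimator has error $\Omega(\min\{1,\ H/n+H^2/(n\varepsilon)^2\})$.

### 4.2 Sample-DP

Theorem 4.3 also applies to Sample-DP, which is the stronger requirement. We first record two upper bounds.

**Theorem 4.4.** On $\mathcal P(\nu,\gamma,\tau)$:

(i) An $\varepsilon$-Sample-DP estimator with running time $d^{O(s)}$ has error (5).

(ii) Algorithm 1 with $\tau=\sqrt{2s}$ is $\varepsilon$-Sample-DP and has error $O(H/n+sH^2/(n\varepsilon)^2)$.

Our main lower bound shows that the extra factor $s$ in (ii) is necessary. Let $\mathcal P_0=\mathcal P(\nu_0,2,\tau_n)$, where $\nu_0$ is a small universal constant and $\tau_n=1+\sqrt{2\log(4n)}$.

**Theorem 4.5.** Assume Conjecture 3.3. Let $s\to\infty$ with $d\le s^{O(1)}$, and let $0\le\delta\le e^{-s}/n$.

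(i) Suppose $n\varepsilon\ge s^4$. For a universal $c_0>0$, no polynomial-time $(\varepsilon,\delta)$-Sample-DP estimator has error
$$\frac{c_0\,s^3}{n^2\varepsilon^2\log^2s}$$
on $\mathcal P_0$. This holds even for distributions within total variation distance $s^3/(n\varepsilon)$ of a BTL model with uniform features.

(ii) Fix $c>0$, and suppose $s\le n^{1/2-c}$ and $s/n\le\varepsilon\le s/\sqrt n$. No polynomial-time $(\varepsilon,\delta)$-Sample-DP estimator has error
$$\frac{s^2}{n^{3/2+c}\,\varepsilon}$$
on the exact BTL models in $\mathcal P_0$ with $O(1)$-sub-Gaussian features.

In both parts, the hard distributions have $x\in\{\pm1\}^d$ and $\frac12I\preceq\mathbb E\,xx^\top\preceq2I$.

**Remark 4.6.** Take $n=d=s^7$ and $\varepsilon=s^{-3}$. On $\mathcal P_0$, efficient Label-DP and inefficient Sample-DP both achieve error $\widetilde O(s^{-6})$, while efficient Sample-DP has error $\widetilde\Theta(s^{-5})$. In the exact model, taking $\varepsilon=\sqrt{s/n}$ in part (ii) gives a gap of $\sqrt s\,n^{-c}$, up to logarithms.

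A larger non-private term cannot compensate. For any constants $A\ge1$ and $c>0$, part (i) excludes error $\widetilde O(s^A/n+s^{3-c}/(n\varepsilon)^2)$: take $n=d=s^{A+6}$ and $\varepsilon=s^4/n$.

The proof considers a dataset with signal on a set $W$ of coordinates. Altering the features of about $s/\varepsilon$ records cancels the signal outside an $s$-subset $V\subset W$. The altered records form a planted clique, so an efficient estimator cannot notice them and must return $V$. There are exponentially many choices of $V$, all close to the same dataset, which contradicts group privacy. A Label-DP estimator escapes the argument because the alterations change features.

## 5 Conclusion

The Label-DP rate of [1] can be improved to the minimax rate, up to a logarithm, while keeping pure privacy and polynomial time. Its Sample-DP rate can also be attained with $\delta=0$, but only inefficiently unless planted clique is easy. On the class of Assumption 3.1, efficiency costs pure Sample-DP a factor of $s$, up to logarithms.

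## A Supporting Lemmas and Facts

**Fact A.1 (Sampling; [19], [9, Section 6]).** Let $F$ be convex and $A$-Lipschitz on $[-1,1]^m$, and let $\xi\in(0,1)$. With $\mathrm{poly}(m,A,1/\xi)$ operations and evaluations of $F$, one can draw a point whose density is everywhere within a factor $e^{\pm\xi}$ of the density proportional to $e^{-F}$.

The sampler is a Metropolis walk on a fine grid. Deterministic evaluations with additive error a small multiple of $\xi$ suffice. They change the stationary law by a factor $e^{\pm O(\xi)}$ and the spectral gap by a constant factor.

**Fact A.2 (Random sections; [20, Theorem 9.4.2]).** If $E\subset\mathbb R^d$ is a uniformly random subspace of codimension $m$, the intersection of $E$ with the unit $\ell_1$ ball has expected Euclidean diameter $O(\sqrt{\log d/m})$.

**Lemma A.3.** Let $F$ be continuous and convex on $Q=[-1,1]^m$, and let $z$ have density proportional to $e^{-F}$. Then $\mathbb P(F(z)>\min F+4m)\le e^{-m}$.

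*Proof.* Assume that $\min F=F(z_0)=0$. Convexity gives $F((z+z_0)/2)\le F(z)/2$. A change of variables then gives $\int_Qe^{-F/2}\le2^m\int_Qe^{-F}$, that is, $\mathbb Ee^{F(z)/2}\le2^m$. Apply Markov's inequality. ∎

**Lemma A.4.** Suppose $\mathbb E\,xx^\top\succeq\mu I$ and $\mathbb P(|\langle x,v\rangle|>u)\le2e^{-u^2/K^2}$ for all unit $v$ and all $u>0$. Then $\nabla^2L\succeq2\nu I$ on the unit ball for some $\nu=\nu(K,\mu)>0$, whatever the labels. Condition (c) holds with $\tau=O_K(\sqrt{\log(e+n\varepsilon/H)})$. In the BTL model with an $s$-sparse $\theta^*$ in the unit ball, (b) holds as well.

*Proof.* Integrating the tail gives $\mathbb E\langle x,v\rangle^4\le4K^4$. For $\|\theta\|_2\le1$ and $M^2=8K^4/\mu$,
$$\mathbb E\big[\langle x,v\rangle^2\mathbf 1\{|\langle x,\theta\rangle|>M\}\big]\le\mathbb E\big[\langle x,v\rangle^2\langle x,\theta\rangle^2\big]/M^2\le\mu/2.$$
Hence $\nabla^2L(\theta)=\mathbb E[\psi''(\langle x,\theta\rangle)xx^\top]\succeq\frac12\mu\psi''(M)I$. Next, $\mathbb E(|\langle x,v\rangle|-\tau)_+\le2Ke^{-\tau^2/K^2}$, which gives (c). Finally, in the BTL model (1) vanishes at $\theta^*$. ∎

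For $T\subset[N]$, let $M_T$ be the adjacency matrix of the clique on $T$, with zero diagonal. Let $Z$ denote an $N\times N$ matrix of independent standard Gaussians.

**Lemma A.5 (after [15, 16]).** Let $N$ be large and $\lambda=1/(8\sqrt{2\log N})$. There is a randomized polynomial-time map that sends $G(N,1/2)$ to $Z$. It sends the graph with a clique planted on $T$ to within total variation distance $1/N$ of $Z+\lambda M_T$.

*Proof.* Let $\varphi$ be the standard normal density. Let $p_1$ be the density of $\mathcal N(\sqrt2\lambda,1)$ conditioned on $(-\infty,4\sqrt{\log N}]$. The discarded mass is at most $N^{-3}$, so $p_1\le e^{1/2}\varphi/(1-N^{-3})\le2\varphi$. Thus $p_0=2\varphi-p_1$ is a density.

For each pair $i<j$, draw $g$ from $p_1$ if $ij$ is an edge and from $p_0$ otherwise. A pair outside the clique gives exactly $\mathcal N(0,1)$. A pair inside it gives $\mathcal N(\sqrt2\lambda,1)$ up to distance $N^{-3}$. With a fresh standard Gaussian $g'$, put $(g+g')/\sqrt2$ in position $(i,j)$ and $(g-g')/\sqrt2$ in position $(j,i)$. When $g$ is Gaussian with unit variance, these entries are independent. Fill the diagonal with fresh standard Gaussians. ∎

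**Lemma A.6.** Let $W$ be a random set with $|W|\ge2s$, and let $V$ be a uniformly random $s$-subset of $W$. Let the dataset $D^\circ$ be independent of $V$ given $W$. Suppose $D$ differs from $D^\circ$ in at most $s/(2\varepsilon)$ records with probability $1-o(1)$. If the set-valued algorithm $\hat V$ is $(\varepsilon,\delta)$-Sample-DP with $\delta\le e^{-s}/n$, then as $s\to\infty$,
$$\mathbb P\big(|\hat V(D)\,\triangle\,V|\le s/4\big)=o(1).$$

*Proof.* By group privacy, the probability is at most
$$o(1)+ne^{s/2}\delta+e^{s/2}\,\mathbb P\big(|\hat V(D^\circ)\,\triangle\,V|\le s/4\big).$$
Condition on $W$ and $\hat V(D^\circ)$. Generate $V$ by first choosing a uniform $2s$-subset $W'\subseteq W$ and then a uniform $s$-subset of $W'$. At most $\sum_{i\le s/4}\binom{2s}i\le(8e)^{s/4}$ subsets of $W'$ lie within distance $s/4$ of a fixed set. Also $\binom{2s}s\ge4^s/(2s+1)$. Since $e^{1/2}(8e)^{1/4}<3.6$, the last term is at most $(2s+1)0.9^s$. ∎

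## B Main Proofs

### B.1 Proof of Theorem 4.1

If $\alpha\ge1$, the output $0$ suffices. Otherwise $m\le n\le d$ and $1/\varepsilon\le n$. The batches exist because $\sum_jn_j<2^{J-1}\alpha n<n$.

**Running time.** By (3), $f$ is convex. The objective in (4) is therefore jointly convex in $(\theta,z)$, so $F$ is convex. It is also $d^3$-Lipschitz. Evaluating $F$ and finding $\theta'$ are convex programs over $\mathcal K$, needed only to inverse-polynomial accuracy. Fact A.1 now gives polynomial time.

**Privacy.** Fix $\Phi$ and $\theta^j$. By (3), flipping a label in $D_j$ changes $f$ by at most $\Delta$ on $\mathcal K$. Any change of at most $2\Delta$ changes $F$ by at most $\varepsilon/4$, and the normalized density by a factor at most $e^{\varepsilon/2}$. Sampling errors on the two datasets contribute another factor $e^{\varepsilon/2}$. Computing $\theta^{j+1}$ from $z$ does not use the data. Each record belongs to at most one batch, so the algorithm is $\varepsilon$-Label-DP.

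**The projection.** By Fact A.2 and Markov's inequality, for large $C_1$ the following holds with probability at least $0.99$: every $h_0\in\ker\Phi$ satisfies $\|h_0\|_2\le\|h_0\|_1/(32\sqrt{2s})$. Write a general $h$ as $h_0+\Phi^\top\Phi h$, so that $\|h_0\|_1\le\|h\|_1+\sqrt d\,\|\Phi h\|_2$. It follows that
$$\|h\|_2\le\frac{\|h\|_1}{32\sqrt{2s}}+2\sqrt d\,\|\Phi h\|_2.\tag{6}$$

**One stage.** Condition on (6) and on the earlier stages. Suppose $\|\theta^j-\theta^*\|_2\le r=2^{-j}$, which holds for $j=0$. The difference is $2s$-sparse, so $\theta^*\in\mathcal K$. Since $r>\alpha$ and $n_j\ge n\alpha/(4r)$, the definition of $\alpha$ gives
$$\sqrt{\frac H{n_j}}\le\frac{2\sqrt{\alpha r}}{C_0},\qquad\frac{\tau H}{n\varepsilon}\le\frac{\sqrt{\alpha r}}{C_0},\qquad\frac{\tau H}{n_j\varepsilon}\le\frac{4r}{C_0}.\tag{7}$$

Let $L_j$ be the empirical risk on $D_j$, and set
$$E_1=\sup_{\theta\in\mathcal K}\big|(L_j-L)(\theta)-(L_j-L)(\theta^j)\big|,\qquad E_2=\frac1{n_j}\sum_{i\in D_j}\big(|\langle x_i,\theta^*-\theta^j\rangle|-\Delta\big)_+.$$
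Symmetrization, the contraction inequality and $\|x_i\|_\infty\le1$ give
$$\mathbb EE_1\le4\sqrt{2s}\,r\sqrt{2\log(2d)/n_j}\le12r\sqrt{H/n_j}.$$
Condition (c) gives $\mathbb EE_2\le r\tau H/(n\varepsilon)$. By (7) and Markov's inequality,
$$2E_1+E_2\le\nu r^2/128\tag{8}$$
except with probability $O\big(\sqrt{\alpha/r}\,/(\nu C_0)\big)$.

Let $\theta$ attain the minimum in (4) at the sampled point $z$. Note that $\Phi\theta^*\in[-1,1]^m$. By Lemma A.3, except with probability $2e^{-m}$,
$$\frac{\varepsilon f(\theta)}{8\Delta}+d^3\|\Phi\theta-z\|_2\le\frac{\varepsilon f(\theta^*)}{8\Delta}+4m.\tag{9}$$
The hinge terms in (2) are nonnegative at $\theta$ and sum to at most $n_jE_2$ at $\theta^*$. Hence (9) implies
$$L_j(\theta)-L_j(\theta^*)\le E_2+\frac{32\Delta m}{n_j\varepsilon}.$$
Using (b), (7) and (8), for large $C_0$ we get
$$\nu\|\theta-\theta^*\|_2^2\le2E_1+E_2+\frac{256C_1r^2}{C_0}\le\frac{\nu r^2}{64}.$$
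Thus $\|\theta-\theta^*\|_2\le r/8$.

We next compare $\theta$ with the computed point $\theta'$. On $\mathcal K$ we have $|f|\le2n\sqrt{2s}\,r$. So (9) also gives
$$\|\Phi\theta-z\|_2\le(n\sqrt s+4m)/d^3\le5d^{-3/2}.$$
Therefore $\|\Phi(\theta-\theta')\|_2\le11d^{-3/2}$, while $\|\theta-\theta'\|_1\le2\sqrt{2s}\,r$. By (6) and $r>C_0/\sqrt d$,
$$\|\theta-\theta'\|_2\le r/16+22/d\le r/8.$$
Finally, $\theta^{j+1}$ is a closest $s$-sparse vector to $\theta'$, so
$$\|\theta^{j+1}-\theta^*\|_2\le2\|\theta'-\theta^*\|_2\le r/2.$$

**All stages.** We have $\sum_{j<J}\sqrt{\alpha2^j}<4$ and $2Je^{-m}\le2d^{1-C_1}$. For large $C_1$ and $C_0$, the total failure probability is therefore below $0.1$. When no stage fails, $\|\theta^J-\theta^*\|_2\le2^{-J}\le\alpha$. ∎

### B.2 Proof of Theorem 4.3

Since $d\ge s^2$, the Gilbert–Varshamov bound gives $M\ge e^{\Omega(H)}$ unit vectors that are $s$-sparse and pairwise at distance at least $1$. Scale them by $\rho\le1$ to obtain $\theta_1,\dots,\theta_M$. Suppose the estimator has error less than $\rho^2/4$. Under $\theta_k$, its output lies in the open ball $B_k$ of radius $\rho/2$ around $\theta_k$ with probability at least $0.9$. These balls are disjoint.

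Couple the samples under $\theta_k$ and under $0$ so that they share their features. The expected number of differing labels is at most $n\,\mathbb E|\langle x,\theta_k\rangle|/4\le n\rho/4$. Markov's inequality and group privacy give
$$0.9\le\tfrac14+e^{\varepsilon n\rho}\,\mathbb P_0(\hat\theta\in B_k).$$
Summing over $k$ shows that $\rho=\Omega(H/(n\varepsilon))$.

One record under $\theta_k$ has Kullback–Leibler divergence at most $\rho^2/8$ from one record under $0$. Fano's inequality therefore also gives $\rho^2=\Omega(H/n)$. If $\rho^2$ is a small enough multiple of $\min\{1,\ H/n+H^2/(n\varepsilon)^2\}$, one of these two bounds fails. ∎

### B.3 Proof of Theorem 4.4

**Part (i).** Use the batches and radii of Algorithm 1. In stage $j$, take an $r\sqrt{\nu/\gamma}$-net of the $s$-sparse vectors in the unit ball that lie within distance $r$ of $\theta^j$. It can be chosen with $e^{O(H)}$ points. Select $\theta^{j+1}$ from the net by the exponential mechanism, minimizing
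$$\frac1{n_j}\sum_{i\in D_j}\operatorname{clip}_{[-\Delta,\Delta]}\big(\ell(\theta;x_i,y_i)-\ell(\theta^j;x_i,y_i)\big).$$
Replacing a record changes this score by at most $2\Delta/n_j$. Calibrating to that sensitivity gives $\varepsilon$-Sample-DP.

Suppose $\|\theta^j-\theta^*\|_2\le r$. Except with probability $d^{-2}$, the following four bounds hold.

- By (c), clipping changes the mean of each score by at most $r\tau H/(n\varepsilon)$.
- Each summand has variance at most $\gamma r^2$. By Bernstein's inequality, all scores are within $O(r\sqrt{H/n_j}+\Delta H/n_j)$ of their means.
- The selected score exceeds the smallest one by $O(\Delta H/(n_j\varepsilon))$.
- Some net point has excess risk at most $\nu r^2/8$, because $L$ is $\gamma/4$-smooth and $\nabla L(\theta^*)=0$.

Together with (b) and (7), they give
$$\nu\|\theta^{j+1}-\theta^*\|_2^2\le\nu r^2/8+O(r^2/C_0)\le\nu r^2/4.$$
A union bound over the $J\le d$ stages finishes the proof.

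**Part (ii).** With $\tau=\sqrt{2s}$, we have $|u_i|\le\Delta$ throughout $\mathcal K$, for every possible record. The hinge in (2) vanishes, and each summand lies in $[-\Delta,\Delta]$. Replacing a record thus changes $f$ by at most $2\Delta$, so the privacy argument of Section B.1 gives Sample-DP. Condition (c) holds automatically, and Theorem 4.1 gives the error. ∎

### B.4 Proof of Theorem 4.5

We turn an estimator into a test for a clique of size $\kappa\ge s$ in a graph on $[N]$. In both parts, $N\le d$, $s\kappa/N\to0$, and $n,d$ are polynomial in $N$. The dataset we produce is binary. Performing the intermediate computations with polynomially many bits therefore changes its law by only $o(1)$ in total variation.

**The common construction.** Obtain a matrix $G$ from the graph by Lemma A.5. Draw a uniform $s$-subset $V\subset[N]$ and a fresh standard Gaussian matrix $G'$. Each part will specify a matrix $B$ that is a sum of $q$ permutation matrices, a number $\beta>0$, and a matrix $\Gamma$, all independent of the graph and of $V$. Set
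$$R=\frac1\beta\Big(B-\frac qN\mathbf 1\mathbf 1^\top\Big),\qquad a=\frac{\lambda q(\kappa-1)}{N\beta},\qquad Y=-RG+\Gamma G'+a\,\mathbf 1\mathbf 1_V^\top.$$

Suppose a clique is planted on $T$. At a cost of $o(1)$ in probability, we may assume that $G=Z+\lambda M_T$ and condition on $T\cap V=\emptyset$. Then $V$ is a uniform $s$-subset of $W=T\cup V$. Since $\mathbf 1^\top M_T=(\kappa-1)\mathbf 1_T^\top$,
$$Y=Y^\circ-\frac\lambda\beta BM_T,\qquad\text{where}\quad Y^\circ=-RZ+\Gamma G'+a\,\mathbf 1\mathbf 1_W^\top.\tag{10}$$
The matrix $Y^\circ$ is independent of $V$ given $W$. The matrix $BM_T$ has at most $q\kappa$ nonzero rows.

In each part we build a dataset $D$ and a number $\vartheta>0$ with two properties.

**(N)** Without a clique, $D$ is an i.i.d. sample from a random distribution. With probability $1-o(1)$, that distribution belongs to the stated class and has $\theta^*=\vartheta\mathbf 1_V$.

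**(P)** With a clique, $D$ satisfies the hypotheses of Lemma A.6.

Suppose an efficient estimator has error $s\vartheta^2/16$. Put $\hat V=\{k:\hat\theta_k>\vartheta/2\}$, and declare "no clique" exactly when $|\hat V\triangle V|\le s/4$. Each element of $\hat V\triangle V$ contributes at least $\vartheta^2/4$ to the squared error. By (N), the test is correct without a clique with probability at least $0.9-o(1)$. By (P) and Lemma A.6, it is correct with a clique with probability $1-o(1)$. This contradicts Conjecture 3.3. It remains to construct $D$.

**Part (i): construction.** Take $N=s^3$, $\kappa=s$, $B=I$, $q=\beta=1$ and $\Gamma=0$. Then $a=\lambda(s-1)/N$. The matrix $R$ centers each column, so the rows of $Y$ average exactly to $a\mathbf 1_V$. Put
$$b=8\sqrt{\log N},\qquad\zeta=\frac N{8n\varepsilon}\le\frac1{8s}.$$
Let $\mu_l\in[-1,1]^d$ be row $l$ of $Y/b$, clipped coordinatewise and padded with zeros.

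Let $S$ be a sum of $s$ independent signs, and let $g(t)=\mathbb E[S\tanh(tS/2)]/s$. On $[0,1/s]$ the function $g$ is increasing and satisfies $t/4\le g(t)\le t/2$. Define $\vartheta\in[0,1/s]$ by
$$(1-\zeta)g(\vartheta)=\frac{\zeta a}{2b}.\tag{11}$$
Then $\zeta a/b\le\vartheta\le4\zeta a/b$. In particular $\vartheta\asymp s/(n\varepsilon\log s)$, so $s\vartheta^2/16$ has the claimed order.

Draw each of the $n$ records independently as follows.

- With probability $1-\zeta$, draw a *background* record, in which $x\in\{\pm1\}^d$ and $y$ are uniform and independent.
- With probability $\zeta$, draw a *pool* record. Choose $l\in[N]$ uniformly, and let $x$ have independent $\pm1$ coordinates with mean vector $\mu_l$. Then draw $y$ with mean $\frac12+\tanh(\vartheta\langle x,\mathbf 1_V\rangle/2)$.

The last mean lies in $[0,1]$ because $s\vartheta\le1$. We will use the bound
$$s\vartheta/4\le\zeta s^2/N\le\min\{\zeta,\ s/N\}.\tag{12}$$
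It shows that this distribution is within distance $\zeta+s\vartheta/4\le s^3/(n\varepsilon)$ of the BTL model with uniform features and parameter $\vartheta\mathbf 1_V$.

**Part (i): property (P).** Generate $D^\circ$ with the same random choices, using $Y^\circ$ in place of $Y$ and label mean $\frac12$ for pool records. Then $D^\circ$ is independent of $V$ given $W$.

By (10), a record can differ between $D$ and $D^\circ$ only if it is a pool record and either $l\in T$ or its label changes. By (12), this has probability at most
$$\zeta(s/N+s\vartheta/4)\le2\zeta s/N=s/(4n\varepsilon).$$
The number of differing records is thus dominated by a binomial variable with mean $s/(4\varepsilon)$. It is at most $s/(2\varepsilon)$ with probability $1-o(1)$.

**Part (i): property (N).** Now $G=Z$. Let $Z_l$ denote the rows of $Z$ and $\bar Z$ their average. With probability $1-o(1)$,
$$\max_{l,k}|Z_{lk}|\le3\sqrt{\log N},\qquad\|Z\|_{\rm op}\le3\sqrt N,\qquad\sqrt{2s}\,(\|\bar Z\|_\infty+a)\le1.\tag{13}$$
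On this event no clipping occurs. We check the three conditions of Assumption 3.1.

*Condition (a).* We have $\|Y\|_{\rm op}\le4\sqrt N$. Therefore
$$(1-\zeta)I\preceq\mathbb E\,xx^\top\preceq(1+16\zeta/b^2)I,$$
and these bounds lie between $\frac12I$ and $2I$.

*Condition (b).* The vectors $\mu_l$ average to $(a/b)\mathbf 1_V$. By (1) and (11),
$$\nabla L(\vartheta\mathbf 1_V)=\tfrac12\Big[(1-\zeta)g(\vartheta)-\frac{\zeta a}{2b}\Big]\mathbf 1_V=0.$$
The background has weight at least $\frac12$. Applying Lemma A.4 to it shows that $L$ is strongly convex on the unit ball, with a universal constant.

*Condition (c).* Take a $1/N$-net of the $2s$-sparse unit vectors in $\mathbb R^N$, with at most $N^{5s}$ points. For a standard Gaussian $w$ we have $\mathbb E\exp((|w|-b+2)_+)\le1+1/N$. By Markov's inequality and a union bound, with probability at least $1-eN^{-s}$ every net point $v$ satisfies
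$$\sum_{l=1}^N\big(|\langle Z_l,v\rangle|-b+2\big)_+\le6s\log N.$$
By (13), moving to the nearest net point changes each $\langle Z_l,v\rangle$ by at most $1$. Also $b|\langle\mu_l,v\rangle|\le|\langle Z_l,v\rangle|+1$. So every $2s$-sparse unit vector $v\in\mathbb R^N$ satisfies
$$\sum_{l=1}^N\big(|\langle\mu_l,v\rangle|-1\big)_+\le\frac{6s\log N}b\le H.$$
The same holds for $v\in\mathbb R^d$, since the $\mu_l$ vanish outside $[N]$.

Given the mixture component, $\langle x,v\rangle$ equals its mean plus a fluctuation $\xi$ with $\mathbb P(|\xi|>u)\le2e^{-u^2/2}$. Hence
$$\mathbb E(|\langle x,v\rangle|-\tau_n)_+\le\frac{\zeta H}N+\mathbb E\big(|\xi|-\sqrt{2\log(4n)}\big)_+\le\frac H{8n\varepsilon}+\frac1{2n}\le\frac H{n\varepsilon}.$$
This proves (N) and completes part (i).

**Part (ii): construction.** Take
$$N=n,\qquad\kappa=\lfloor n^{1/2-c/2}\rfloor,\qquad q=\Big\lfloor\frac s{2\varepsilon\kappa}\Big\rfloor,\qquad\beta=4\sqrt{q\log n}.$$
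For large $n$, the hypotheses give $\kappa\ge s$ and $1\le q\le n$.

Let $B$ be a sum of $q$ independent uniform permutation matrices. Then $\beta R$ is a sum of $q$ independent centered matrices of norm at most $1$. The matrix Hoeffding inequality [21] gives
$$\mathbb P(\|\beta R\|_{\rm op}>\beta)\le2ne^{-\beta^2/(8q)}=2/n.$$
We may therefore assume $\|R\|_{\rm op}\le1$, and set $\Gamma=(I-RR^\top)^{1/2}$.

Let $w_i\in\{\pm1\}^d$ consist of the signs of row $i$ of $Y$, padded with fresh uniform signs. Draw a fresh uniform sign $y_i$ and set $x_i=y_iw_i$. Define $\vartheta$ by $\sigma(\vartheta)=\mathbb P(\mathcal N(a,1)>0)$. We have
$$sa^2\asymp\frac{s\kappa^2q}{n^2\log^2n}\asymp\frac{s^2\kappa}{n^2\varepsilon\log^2n}.$$
This is $O(s\kappa/n)=o(1)$ because $n\varepsilon\ge s$. Hence $\vartheta\asymp a$ and $\|\vartheta\mathbf 1_V\|_2=o(1)$. For large $n$, $s\vartheta^2/16$ exceeds $s^2/(n^{3/2+c}\varepsilon)$.

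**Part (ii): property (P).** Generate $D^\circ$ from $Y^\circ$ with the same fresh signs. By (10), it differs from $D$ in at most $q\kappa\le s/(2\varepsilon)$ records.

**Part (ii): property (N).** Since $RR^\top+\Gamma\Gamma^\top=I$, the rows of $Y$ are i.i.d. $\mathcal N(a\mathbf 1_V,I)$ given $V$. So the records are i.i.d., and $\mathbb P(x\mid y)$ is proportional to $\exp(\vartheta y\langle x,\mathbf 1_V\rangle/2)$, with a constant that does not depend on $y$. Bayes' rule gives
$$\mathbb P(y\mid x)=\sigma(y\langle x,\vartheta\mathbf 1_V\rangle),$$
which is the exact BTL model.

The vector $w=yx$ has independent $\pm1$ coordinates and $\|\mathbb Ew\|_2=o(1)$. Thus $\frac12I\preceq\mathbb E\,xx^\top\preceq2I$. For each unit $v$ we also have $|\langle x,v\rangle|\le1+|\xi|$, where $\mathbb P(|\xi|>u)\le2e^{-u^2/2}$. The features are therefore $O(1)$-sub-Gaussian, and (c) holds with $\tau_n$. Lemma A.4 gives (b). ∎

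## Limitations

Theorem 4.5 is conditional on planted clique. It gives a polynomial separation only when $\varepsilon$ is polynomially small, which is also the regime in which randomized response is polynomially suboptimal. The full factor $s$ uses slightly misspecified preferences, and we do not claim that part (ii) is tight for the exact model. Theorems 4.1 and 4.3 differ by a logarithm for sub-Gaussian features. The running time of Algorithm 1 is a polynomial of high degree, and we have not run experiments.

## References

[1] M. Ding, M. Lei, J. Zhang, J. Liu, D. Wang. Differentially private sparse reward estimation with preference feedback. NeurIPS, 2026.

[2] S. R. Chowdhury, X. Zhou, N. Natarajan. Differentially private reward estimation with preference feedback. AISTATS, 2024.

[3] Y. Yao, L. He, M. Gastpar. Leveraging sparsity for sample-efficient preference learning: a theoretical perspective. ICML, 2025.

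[4] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM, 2013.

[5] T. T. Cai, Y. Wang, L. Zhang. The cost of privacy, arXiv:1902.04495; and Score attack: a lower bound technique for optimal differentially private learning, arXiv:2303.07152.

[6] H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML, 2023.

[7] Pure privacy for structured problems in polynomial time. arXiv:2612.34609, Section 10, 2026.

[8] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[9] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014. Full version arXiv:1405.7085.

[10] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.

[11] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC, 2013.

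[12] S. P. Kasiviswanathan, H. Jin. Efficient private empirical risk minimization for high-dimensional learning. ICML, 2016.

[13] B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, P. Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881, 2024.

[14] K. Georgiev, S. B. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. NeurIPS, 2022.

[15] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. Annals of Statistics, 2015.

[16] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

[17] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.

[18] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[19] D. Applegate, R. Kannan. Sampling and integration of near log-concave functions. STOC, 1991.

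[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
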